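# Necessary and sufficient conditions for superhedging duality in illiquid markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper characterizes the validity of dual representations of superhedging costs in markets with convex trading costs and convex portfolio constraints. There are finitely many assets and dates, and claims and premiums may include physical delivery. On an arbitrary filtered probability space, the duality gap vanishes for all strictly feasible hedging problems if and only if earlier trading dates reduce the dimension of the set of consistent prices only on conditionally finite events. In polyhedral models, the same condition is equivalent to closedness of the set of hedgeable claims. For general convex models, we give a closedness criterion that is weaker than the known linearity condition and is necessary when the filtration is conditionally atomless. The linearity condition itself is characterized by strictly consistent deflators, with constraints and without finiteness assumptions on the costs.

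**Key words:** Illiquidity, superhedging, duality gap, consistent price systems

## 1 Introduction

Dual expressions for superhedging costs are usually obtained by separating a claim from the set of claims that can be hedged for free. This requires the set to be closed. In liquid unconstrained markets, absence of arbitrage is enough [3, 11]. In the currency market model of Kabanov [8] it is not, and one assumes robust no-arbitrage instead [24, 9, 15].

Pennanen [14] treats convex trading costs and portfolio constraints. His main result, [14, Theorem 8 and Proposition 3], gives closedness and a dual representation when the self-financing round trips of the asymptotic market form a linear space. The same hypothesis underlies [16, 17]. More is known in special cases. For unconstrained polyhedral conical models, Kühn and Molitor [12] prove closedness under the weaker prospective strict no-arbitrage condition. Jacka, Berkaoui and Warren [6] show, in that setting, that closedness is equivalent to closedness of certain subcones of attainable claims. For linear costs with constraints, see Evstigneev, Schürger and Taksar [5] and Rokhlin [21], who use closedness of projected constraints.

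This paper gives an exact condition for the dual representation in the model of [14], with physical delivery allowed. The condition compares the prices at time $t$ that are consistent with the future to those that are consistent with the whole market. Theorem 9 shows that it is equivalent to the absence of a gap in all strictly feasible problems. Strict feasibility is not needed when the costs are finite and the premium is suitably positive, or when the model is polyhedral. The theorem assumes neither absence of arbitrage nor integrability, and it covers models in which the hedgeable claims do not form a closed set.

Section 4 gives a closedness criterion that strictly extends [14, Theorem 8] and is necessary under conditionally atomless filtrations. Section 5 extends the fundamental theorem of asset pricing [14, Theorem 14]. All our sufficiency statements apply to the cash-valued claims of [14]. The necessity statements of Sections 3 and 4 use physical delivery. Examples 5 and 11 explain what they mean for cash claims.

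## 2 Superhedging of claim processes

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t=0}^T,P)$ be a complete filtered probability space in which each $\mathcal F_t$ contains the null sets. We write $E_t$ for conditional expectation given $\mathcal F_t$. Relations between random objects hold almost surely.

The set $J$ of assets is finite. Buying $x\in\mathbb R^J$ at time $t$ costs $S_t(x)$, where $S_t$ is an extended real-valued $\mathcal F_t$-measurable convex normal integrand with $S_t(0)=0$. Portfolios are restricted to $\mathcal F_t$-measurable closed convex sets $D_t\ni0$, with $D_T=\{0\}$. The adapted $\mathbb R^J$-valued processes form the space $\mathcal N$, and $x_{-1}:=0$.

A *claim* is an adapted process $u=(c,\theta)$ in $\mathbb R\times\mathbb R^J$. Its seller pays the cash amount $c_t$ and delivers the portfolio $\theta_t$ at time $t$. The space $\mathcal U$ of claims carries the topology of convergence in probability. Define
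$$G_t=\{(c,\theta,x)\mid x\in D_t,\ S_t(x+\theta)+c\le0\},\qquad g_t(u,x)=(c_t,\theta_t-x_{t-1},x_t).$$
The claims that can be hedged for free form the convex set
$$\mathcal A=\{u\in\mathcal U\mid\exists x\in\mathcal N:\ g_t(u,x)\in G_t\ \ \forall t\}.$$
The set studied in [14] is $\mathcal C=\{c\mid(c,0)\in\mathcal A\}$. Given a premium $p\in\mathcal U$, the *superhedging cost* is
$$\pi(u)=\inf\{\alpha\in\mathbb R\mid u-\alpha p\in\mathcal A\}.$$

We call $(u,p)$ *strictly feasible* if there are $\alpha\in\mathbb R$ and $x\in\mathcal N$ with $g_t(u-\alpha p,x)\in\operatorname{ri}G_t$ for all $t$. This means that portfolios lie in $\operatorname{ri}D_t$, trades lie in $\operatorname{ri}\operatorname{dom}S_t$, and the budget inequalities are strict. No uniformity in $\omega$ is required.

The superscript $\infty$ denotes recession cones and recession functions. The hypothesis of [14, Theorem 8] is the linearity of
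$$\mathcal L=\{x\in\mathcal N\mid g_t(0,x)\in G_t^\infty\ \forall t\}=\{x\in\mathcal N\mid S_t^\infty(\Delta x_t)\le0,\ x_t\in D_t^\infty\ \forall t\}.$$
We will use the abstract result behind it.

**Theorem 1 ([13, Theorem 5.2]; see also [16])** *Let $C$ be a measurable closed convex-valued mapping into $\mathbb R^{(T+1)|J|}\times\mathbb R^m$ with $0\in C$. If $\{x\in\mathcal N\mid(x,0)\in C^\infty\}$ is linear, then $\{u\in L^0(\mathbb R^m)\mid\exists x\in\mathcal N:(x,u)\in C\}$ is closed in probability.*

The result is stated in [13] for $L^1$. An equivalent change of measure gives the form above.

An *abstract model* is an adapted sequence $G$ of closed convex sets containing the origin, such that the last component vanishes on $G_T$. It defines sets $\mathcal A(G)$ and $\mathcal L(G)$ as above. By Theorem 1, $\mathcal A(G)$ is closed when $\mathcal L(G)$ is linear.

Let $\mathcal A_t$ be the set $\mathcal A$ for the market that operates on $[t,T]$ and starts with no holdings. Bars denote closures. The sets $\mathcal A_t$ and $\bar{\mathcal A}_t$ are stable under $\mathcal F_t$-measurable convex combinations and under pasting along countable $\mathcal F_t$-partitions. We write $[z]_t$ for the claim that delivers the portfolio $z$ at time $t$ and nothing else. Restrictions of $u$ to later dates are written $u_{\ge t}$ and $u_{>t}$.

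Measurable selection is used freely; see [20, Chapter 14]. We need two further standard facts. First, a nonempty closed convex subset of $L^0(\mathcal F_t;\mathbb R^n)$ that is stable under pasting consists of the selections of an $\mathcal F_t$-measurable closed convex set [10, Section 5.4]. Second, every family of random vectors has a countable subfamily whose pointwise linear span almost surely contains each member of the family. To find one, maximize the expected dimension. We call this random subspace the *essential span*.

## 3 Dual representation of the superhedging cost

For an adapted process $q=(y,v)$ in $\mathbb R\times\mathbb R^J$ with $v$ integrable, put $\hat q_t=(y_t,v_t,E_tv_{t+1})$, where $v_{T+1}:=0$. The support function of $G_t$ at $\hat q_t$ is infinite if $y_t<0$. Otherwise,
$$\sigma_{G_t}(\hat q_t)=\sup_{x\in\operatorname{dom}S_t}\{v_t\cdot x-y_tS_t(x)\}+\sigma_{D_t}(E_t\Delta v_{t+1})\ge0.\tag{1}$$
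A *price system* is a bounded adapted $q$ with
$$\sigma(q):=E\sum_{t=0}^T\sigma_{G_t}(\hat q_t)<\infty.$$
Price systems on $[s,T]$ are defined in the same way. The restriction of a price system to a later interval is again a price system.

Let $\mathcal Q(u,p)$ be the convex cone of price systems for which $|q_t|(|u_t|+|p_t|)$ is integrable for all $t$. With $\langle u,q\rangle=E\sum_tu_t\cdot q_t$, the *dual value* is
$$\pi^*(u)=\sup\{\langle u,q\rangle-\sigma(q)\mid q\in\mathcal Q(u,p),\ \langle p,q\rangle=1\}.$$
The next two results adapt standard arguments; compare [15, Theorem 13] and [14, Proposition 3].

**Lemma 2** *Let $u,p\in\mathcal U$. Then $u\in\bar{\mathcal A}$ if and only if $\langle u,q\rangle\le\sigma(q)$ for all $q\in\mathcal Q(u,p)$.*

**Proof.** If $x$ hedges $u$, summing the inequalities $\hat q_t\cdot g_t(u,x)\le\sigma_{G_t}(\hat q_t)$ gives
$$\sum_{t=0}^T\big(q_t\cdot u_t-\sigma_{G_t}(\hat q_t)\big)\le\sum_{t<T}x_t\cdot(v_{t+1}-E_tv_{t+1}).$$
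The random variables dominated by transforms of a given martingale form a set that is closed in probability [11]. Hence such an inequality holds, with some $x\in\mathcal N$, for every $u\in\bar{\mathcal A}$. A martingale transform whose terminal value has an integrable lower bound has mean zero [7, Theorems 1 and 2]. This proves necessity.

Let $u\notin\bar{\mathcal A}$. Consider the Banach space of claims with finite norm $E\sum_t\rho_t|u'_t|$, where $\rho_t=(1+|u_t|+|p_t|)^{-1}$. Separation in this space gives an adapted $q$, with $q/\rho$ bounded, such that $\langle u,q\rangle$ exceeds the supremum of $\langle\cdot,q\rangle$ over the bounded elements of $\mathcal A$.

If $(a_t,x_t)$ are bounded adapted selections of $G_t$, then $u'_t=a_t+(0,x_{t-1})$ is such an element, and $\langle u',q\rangle=E\sum_t\hat q_t\cdot(a_t,x_t)$. Interchanging supremum and expectation [20, Theorem 14.60] yields $\sigma(q)<\langle u,q\rangle$. □

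Let $\bar\pi(u)=\inf\{\alpha\mid u-\alpha p\in\bar{\mathcal A}\}$.

**Proposition 3** *We have $\pi^*\le\bar\pi\le\pi$. If $\bar\pi(u)<\infty$ or $\bar\pi(0)>-\infty$, then $\pi^*(u)=\bar\pi(u)$.*

**Proof.** The function $f(q)=\langle u,q\rangle-\sigma(q)$ is finite, superadditive and positively homogeneous on $\mathcal Q=\mathcal Q(u,p)$. By Lemma 2, $u-\alpha p\in\bar{\mathcal A}$ means that $f(q)\le\alpha\langle p,q\rangle$ on $\mathcal Q$. This gives the inequalities.

Suppose $d=\pi^*(u)$ is finite. Let $q\in\mathcal Q$ and $b=\langle p,q\rangle$. If $b>0$, then $f(q)\le bd$ by scaling. If $b\le0$, then $f(q)+(1-b)f(q')\le d$ whenever $\langle p,q'\rangle=1$, and maximizing over $q'$ again gives $f(q)\le bd$. Thus $\bar\pi(u)\le d$.

If $\pi^*(u)=-\infty$, then $\langle p,\cdot\rangle\le0$ on $\mathcal Q$. Lemma 2 then gives $\bar\pi(0)=-\infty$ and $\bar\pi(u)\in\{-\infty,+\infty\}$, which settles the remaining case. □

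For integrable cash claims and premiums, Lemma 2 places the dual value of [14, Proposition 3] between $\pi^*$ and $\pi$. The equality $\pi=\pi^*$ therefore implies the representation given there.

For $s\le t$, let $V_t^s$ be the essential span of the vectors $v_t$ as $(y,v)$ ranges over the price systems on $[s,T]$. Then $V_t^0\subseteq V_t^s\subseteq V_t^t$. Lemma 2, applied on $[s,T]$ with $p=[z]_t$, shows that
$$\bar{\mathcal A}_s+[z]_t=\bar{\mathcal A}_s\quad\text{for every $\mathcal F_t$-measurable } z\perp V_t^s.\tag{2}$$

**Definition 4** *An event $B\in\mathcal F_t$ is $\mathcal F_{t-1}$-finite if every real $\mathcal F_t$-measurable random variable is dominated on $B$ by a real $\mathcal F_{t-1}$-measurable one. The market satisfies the finite restriction condition if*
$$B_t:=\{V_t^0\ne V_t^t\}\ \text{ is $\mathcal F_{t-1}$-finite for } t=1,\dots,T.\tag{FR}$$

When $\mathcal F_{t-1}$ is trivial, the $\mathcal F_{t-1}$-finite events are the finite unions of atoms of $\mathcal F_t$. Condition (FR) concerns backward extension of price systems. Forward extension was studied, for a different purpose, by Rásonyi [18].

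**Example 5 (Bid-ask spreads)** Let $T=1$, $D_0=\mathbb R^2$, $S_0(x)=x^0+x^1$ and $S_1(x)=x^0+\max\{x^1,2x^1\}$. At time 1 alone, every stock price in $[1,2]$ is consistent, so $V_1^1=\mathbb R^2$. Trading at time 0 forces the price to be 1, so $V_1^0$ is a line. Thus (FR) holds exactly when $\Omega$ is $\mathcal F_0$-finite. This is essentially [6, Example 2.3].

Here $\mathcal C=\{c\mid c_0+c_1\le0\}$ is always closed. So (FR) is not necessary if one considers only cash claims in one fixed model.

The sufficiency of (FR) rests on two lemmas about abstract models. We write $K^\circ$ for the polar of a cone $K$.

**Lemma 6** *Let $x\in\mathcal L(G)$. Let $q=(y,v)$ be adapted, with $v$ integrable and $\hat q_t\in(G_t^\infty)^\circ$ for all $t$. Then $v_t\cdot x_{t-1}=0$ and $\hat q_t\cdot g_t(0,x)=0$ for all $t$.*

**Proof.** We have $E_t[v_{t+1}]\cdot x_t\le v_t\cdot x_{t-1}$. Backward induction from $x_T=0$ shows that both sides are nonnegative. Forward induction from $x_{-1}=0$ shows that both vanish. □

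A *reduction* of $G$ by $x\in\mathcal L(G)$ replaces each $G_t$ by $\operatorname{cl}(G_t+\mathbb Rg_t(0,x))$. The idea comes from facial reduction [1] and from the adjusted bid-ask processes of [6].

**Lemma 7** *Finitely many reductions turn any abstract model into one with linear $\mathcal L$.*

**Proof.** We use induction on $T$. For $T=0$, we have $\mathcal L=\{0\}$. For $T>0$, repeat the following round.

First use the induction hypothesis on $[1,T]$ to make $\mathcal L_1=\{x\in\mathcal L\mid x_0=0\}$ linear. Let $X$ be the essential span of $\{x_0\mid x\in\mathcal L\cap-\mathcal L\}$. The space $\mathcal L\cap-\mathcal L$ is stable under $\mathcal F_0$-measurable linear combinations and countable pasting, so every $\mathcal F_0$-measurable selection of $X$ is such an $x_0$. By pasting, choose $x\in\mathcal L$ for which $F=\{x_0\notin X\}$ is maximal. Reduce by $x$.

Before this last reduction, $\mathcal L$ is already linear outside $F$. Indeed, an element of $\mathcal L$ that vanishes on $F$ is the sum of an element of $\mathcal L\cap-\mathcal L$ and an element of $\mathcal L_1$. Further reductions therefore change nothing outside $F$, so the events $F$ of successive rounds decrease.

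After the reduction, both $x$ and $-x$ lie in $\mathcal L$. Hence $\dim X$ increases strictly on $F$. In round $|J|+1$ the event $F$ must be null, and then $\mathcal L$ is linear. □

The next result is the main step. Its two cases, $\kappa=1$ and $\kappa=0$, correspond to mixing a claim with a strictly hedgeable one and to adding a small premium.

**Proposition 8** *Assume (FR). Let $\kappa\in\{0,1\}$, $\tilde u\in\mathcal U$ and $\tilde x\in\mathcal N$ be such that, almost surely,*
$$(1-\kappa\varepsilon)\operatorname{cl}(G_t+U)+\varepsilon g_t(\tilde u,\tilde x)\subseteq G_t+U\tag{3}$$
*for all $t$, all $\varepsilon\in(0,1)$ and all linear subspaces $U$. Then $(1-\kappa\varepsilon)\bar{\mathcal A}+\varepsilon\tilde u\subseteq\mathcal A$ for all $\varepsilon\in(0,1)$.*

**Proof.** Write $u^\varepsilon=(1-\kappa\varepsilon)u+\varepsilon\tilde u$ and $x^\varepsilon=(1-\kappa\varepsilon)x+\varepsilon\tilde x$. Let
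$$\mathcal B=\{u\mid u^\varepsilon\in\mathcal A\ \ \forall\varepsilon\in(0,1)\}.$$
Taking $U=\{0\}$ in (3) gives $\mathcal A\subseteq\mathcal B$. Since $(u^\varepsilon)^{\varepsilon'}=u^{\varepsilon+\varepsilon'-\kappa\varepsilon\varepsilon'}$,
$$u^\varepsilon\in\mathcal B\ \ \forall\varepsilon\in(0,1)\quad\Longrightarrow\quad u\in\mathcal B.\tag{4}$$
We prove $\bar{\mathcal A}\subseteq\mathcal B$ by induction on the number of dates. For $t\ge1$, the market on $[t,T]$ satisfies (FR), because $V_s^0\subseteq V_s^t\subseteq V_s^s$. It satisfies (3) with the claim $\tilde u_{\ge t}-[\tilde x_{t-1}]_t$. We may thus assume the result for these markets. For $T=0$, no induction hypothesis is needed.

*Step 1: if $t\ge1$ and $z\perp V_t^t$ is $\mathcal F_t$-measurable, then $\mathcal B+[z]_t\subseteq\mathcal B$.*

Let $x$ hedge $u\in\mathcal A$. By (2), $u_{\ge t}+[z-x_{t-1}]_t\in\bar{\mathcal A}_t$. The induction hypothesis gives
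$$(u+[z]_t)^\varepsilon_{\ge t}-[x^\varepsilon_{t-1}]_t\in\mathcal A_t.$$
Using the strategy $x^\varepsilon$ before time $t$, we get $(u+[z]_t)^\varepsilon\in\mathcal A$. So $\mathcal A+[z]_t\subseteq\mathcal B$. For $u\in\mathcal B$, it follows that $(u+[z]_t)^\varepsilon=u^\varepsilon+[(1-\kappa\varepsilon)z]_t\in\mathcal B$, and (4) completes the step.

*Step 2: reductions.*

By Lemma 7, there are models $G=G^0,\dots,G^n$ such that $G^{k+1}$ is the reduction of $G^k$ by some $x^k$ and $\mathcal L(G^n)$ is linear. By Theorem 1, $\bar{\mathcal A}\subseteq\mathcal A(G^n)$.

Let $q$ be a price system. If each $\hat q_t$ is bounded above on $G_t^k$, then it annihilates $g_t(0,x^k)$ by Lemma 6, so it is bounded above on $G_t^{k+1}$. Lemma 6 thus applies at every stage, and
$$x^k_{t-1}\perp V_t^0\quad\text{for all }k,t.\tag{5}$$

*Step 3: if $\mathcal A(G^k)\subseteq\mathcal B$, then $\mathcal A(G^{k+1})\subseteq\mathcal B$.*

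Let $x$ hedge $u$ in $G^{k+1}$, and fix $\varepsilon$. We have $G_t^{k+1}=\operatorname{cl}(G_t+U_t)$, where $U_t$ is the span of $g_t(0,x^j)$, $j\le k$. By (3),
$$g_t(u^\varepsilon,x^\varepsilon)\in G_t+U_t\subseteq G_t^k+\mathbb Rg_t(0,x^k).$$
Since $g_t(0,x^k)$ is a recession direction of $G_t^k$, there is an adapted real process $\lambda$ such that
$$g_t(u^\varepsilon,x^\varepsilon)+m\,g_t(0,x^k)\in G_t^k\quad\forall m\ge\lambda_t.$$

We now use (FR). Put $\mu_T=\lambda_T$. Going backwards, choose an $\mathcal F_{t-1}$-measurable $\mu_{t-1}\ge\lambda_{t-1}$ that dominates $\mu_t$ on $B_t$. Going forwards, put $m_0=\mu_0$, and let $m_t=m_{t-1}$ on $B_t$ and $m_t=\mu_t$ outside $B_t$. Then $m$ is adapted, $m_t\ge\mu_t\ge\lambda_t$, and $\Delta m_t=0$ on $B_t$.

By (5), the portfolio $z_t=\Delta m_t\,x^k_{t-1}$ is orthogonal to $V_t^t$. With $x'_t=x_t^\varepsilon+m_tx_t^k$,
$$g_t\Big(u^\varepsilon-\sum_{s\ge1}[z_s]_s,\ x'\Big)=g_t(u^\varepsilon,x^\varepsilon)+m_tg_t(0,x^k)\in G_t^k.$$
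Thus $u^\varepsilon-\sum_s[z_s]_s\in\mathcal A(G^k)\subseteq\mathcal B$. Step 1 gives $u^\varepsilon\in\mathcal B$, and (4) gives $u\in\mathcal B$.

Steps 2 and 3 together yield $\bar{\mathcal A}\subseteq\mathcal A(G^n)\subseteq\mathcal B$. □

We call a cash premium $p$ *ample* if there is a $\delta\in\mathcal N$ such that
$$\delta_T=0,\qquad\delta_t\in\operatorname{int}D_t^\infty\ \ (t<T),\qquad S_t^\infty(\Delta\delta_t)<p_t\ \ (t\le T).$$
Without constraints, every strictly positive cash premium is ample: take $\delta=0$. If there is also a cash account, then $p=(1,0,\dots,0)$ is ample: let $\delta_t$ consist of $(T-t)/(T+1)$ units of cash.

**Theorem 9** *The following hold for every market model $(S,D)$.*

*(a) (FR) holds if and only if $\pi(u)=\pi^*(u)$ for every strictly feasible pair $(u,p)\in\mathcal U\times\mathcal U$.*

*(b) If (FR) fails, then for every premium $p$ there is a claim $u\in\bar{\mathcal A}$ with $\pi^*(u)\le0$ and $\pi(u)=+\infty$.*

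*(c) Let $S$ be finite-valued, let $p$ be ample, and let $\pi(0)>-\infty$. Then (FR) holds if and only if $\pi=\pi^*$ on $\mathcal U$.*

*(d) Let $S_t$ and $D_t$ be almost surely polyhedral. Then (FR) holds if and only if $\mathcal A$ is closed. In that case, $\pi=\pi^*$ on $\mathcal U$ for every premium with $\pi(0)>-\infty$.*

**Proof.** We begin with (b). It develops the use of unbounded multiples of a free position in [24, Example 3.1] and [6, Example 2.3].

Let $\xi$ be $\mathcal F_t$-measurable and not dominated on $B_t$ by any real $\mathcal F_{t-1}$-measurable variable. Pasting countably many price systems on $[t,T]$, each scaled by a small positive constant, we find one price system $q$ with $v_t\notin V_t^0$ on $B_t$. Let $z$ be the projection of $v_t$ on $(V_t^0)^\perp$. Then $z$ is bounded and $v_t\cdot z=|z|^2$, which is positive on $B_t$.

Let $W\ni0$ be the $\mathcal F_t$-measurable closed convex subset of $\mathbb R\times\mathbb R^J$ whose selections are the pairs $(\alpha,w)$ with
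$$[w]_t-\alpha p_{\ge t}\in\bar{\mathcal A}_t.$$
Let $F$ be the event that $(0,nz)\in W$ for all $n\in\mathbb N$. Lemma 2 on $[t,T]$ gives $nE[1_F|z|^2]\le\sigma(q)$ for all $n$, so $F\cap B_t$ is null. On $B_t$, the convex function $\lambda\mapsto\operatorname{dist}((0,\lambda z),W)$ therefore tends to infinity as $\lambda\to\infty$. Choose an $\mathcal F_t$-measurable $\lambda$ for which it exceeds $\xi$ on $B_t$, and put $u=[\lambda z]_t$.

By (2), every multiple of $u$ lies in $\bar{\mathcal A}$. In particular, $\pi^*(u)\le0$. If some $x$ hedged $u-\alpha p$, then $(\alpha,\lambda z-x_{t-1})\in W$. This would give $\xi\le|\alpha|+|x_{t-1}|$ on $B_t$, contrary to the choice of $\xi$. Thus $\pi(u)=+\infty$.

(a) Assume (FR), and let $g_t(u-\alpha_1p,\tilde x)\in\operatorname{ri}G_t$ for all $t$. By [19, Theorem 6.1 and Corollary 6.6.2], condition (3) holds with $\kappa=1$ and $\tilde u=u-\alpha_1p$. If $u-\alpha_0p\in\bar{\mathcal A}$, Proposition 8 gives $\pi(u)\le(1-\varepsilon)\alpha_0+\varepsilon\alpha_1$ for all $\varepsilon\in(0,1)$. Hence $\pi(u)=\bar\pi(u)<\infty$, and Proposition 3 applies.

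Suppose that (FR) fails. Take adapted selections $(a_t,\tilde x_t)$ of $\operatorname{ri}G_t$ and put $\tilde u_t=a_t+(0,\tilde x_{t-1})$. The proof of (b), with premium $\tilde u$, gives a claim $f$ with $2f\in\bar{\mathcal A}$ and $f+\tilde u/2\notin\mathcal A$. Let $u=2f$ and $p=u-\tilde u$. Then $\alpha=1$ is strictly feasible and $\alpha=1/2$ is infeasible. The feasible values of $\alpha$ form an interval, so $\pi(u)\ge1/2$, while $\pi^*(u)\le0$.

(c) Necessity follows from (b). For sufficiency, we verify (3) with $\kappa=0$, $\tilde u=-p$ and $\tilde x=\delta$.

The vector $d=g_t(-p,\delta)$ lies in $G_t^\infty$. Let $a\in G':=\operatorname{cl}(G_t+U)$, and suppose $a+\varepsilon d\notin\operatorname{ri}G'$. Then some linear functional $(y,v,\bar v)$, not constant on $G'$, attains its maximum over $G'$ at $a+\varepsilon d$. It vanishes on $U$ and is bounded above on $G_t$. Its value at $d$ is nonnegative and equals
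$$(v\cdot\Delta\delta_t-yp_t)+(\bar v-v)\cdot\delta_t.$$
By (1), $y\ge0$ and the first term is negative if $y>0$. If $y=0$, then $v=0$, since $S_t$ is finite. The second term is nonpositive, and for $t<T$ it is negative unless $\bar v=v$. So the functional vanishes on $G_t$, and hence on $G'$, a contradiction.

Thus $a+\varepsilon d\in\operatorname{ri}G'\subseteq G_t+U$. Proposition 8 gives $\bar{\mathcal A}-\varepsilon p\subseteq\mathcal A$. Hence $\pi=\bar\pi$, and Proposition 3 applies.

(d) Necessity again follows from (b). The sets $G_t+U$ are polyhedral, hence closed, so (3) holds with $\kappa=0$, $\tilde u=0$ and $\tilde x=0$. Apply Propositions 8 and 3. □

By Theorem 1 and part (b), linearity of $\mathcal L$ implies (FR). The next example shows that Theorem 9 goes beyond closedness, already for cash claims.

**Example 10 (Duality without closedness)** Suppose that $S_t(x)=s_t\cdot x$ for $t\ge1$ and that some price system has $y>0$. Then $V_t^0=V_t^t=\mathbb Rs_t$ for $t\ge1$. So (FR) holds, with no further condition on $S_0$ or on the constraints.

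For instance, take two unconstrained assets, $T\ge1$, and a bounded martingale $M$ with $M_0=M_1=1$. Let
$$S_0(x)=x^0+x^1+\varphi(x^1),\qquad S_t(x)=x^0+M_tx^1\quad(t\ge1).$$
Here $\varphi$ is finite, convex, nonincreasing, nonconstant and bounded below, with $\varphi(0)=0$. Then $y=1$, $v=(1,M)$ is a price system. By Theorem 9(c), the dual representation holds for all claims when $p=(1,0,\dots,0)$.

The strategy that holds $(-1,1)$ over the first period only belongs to $\mathcal L$, but its negative does not. If $\varphi(x)=e^{-x}-1$, the set $\mathcal C$ is not even closed: it contains $(\beta,0,\dots,0)$ exactly when $\beta<1$.

**Example 11 (Cash claims in displaced markets)** Let $S$ be finite-valued and $\theta\in\mathcal N$. The cost process $S_t^\theta(x)=S_t(x+\theta_t)-S_t(\theta_t)$ describes the order book after the orders $\theta_t$ have been executed. A cash claim $c$ in $(S^\theta,D)$ is hedged by the same strategies as the claim $(c-S(\theta),\theta)$ in $(S,D)$.

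Displacement translates $G_t$ and $\mathcal A$. It therefore preserves $\mathcal L$, and it preserves (FR) by Theorem 9(a) and Proposition 3. If (FR) fails, Theorem 9(b) gives, for every premium, a displaced market in which a *cash* claim has an infinite duality gap. Hence every displacement-invariant condition that guarantees the dual representation for cash claims implies (FR).

## 4 Closedness of $\mathcal A$ and no-arbitrage criteria

Closedness of $\mathcal A$ gives the dual representation for every premium with $\pi(0)>-\infty$. It also gives attainment of $\pi(u)$ whenever $\pi(u)$ is finite. We now study closedness without polyhedrality.

For $t<T$, let $R_t$ be the $\mathcal F_t$-measurable closed convex cone whose selections are the $r$ with $v_{t+1}\cdot r\ge0$ for all price systems on $[t+1,T]$. For $\mathcal F_t$-measurable $r$,
$$r\in R_t\iff\bar{\mathcal A}_{t+1}-[r]_{t+1}\subseteq\bar{\mathcal A}_{t+1}\iff-n[r]_{t+1}\in\bar{\mathcal A}_{t+1}\ \ \forall n\in\mathbb N.\tag{6}$$
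The first statement implies the second by Lemma 2, and the second clearly implies the third. To return to the first, restrict the claims to $\{v_{t+1}\cdot r<0,\ |r|\le m\}$ and apply Lemma 2 again. Thus $R_t$ consists of the portfolios that can, in the limit, be liquidated for free at any scale.

Define the finite-dimensional sets
$$H_t=\{(c,\theta,w)\mid\exists x\in D_t:\ x-w\in R_t,\ S_t(x+\theta)+c\le0\},$$
$$K_t=\{z\in R_t\mid(0,0,z)\in(\operatorname{cl}H_t)^\infty\}.$$
Note that $H_t=G_t-(\{0\}\times\{0\}\times R_t)$. The cone $K_t$ contains $N_t:=R_t\cap-R_t$, and it is linear exactly when it equals $N_t$.

The next lemma uses the projection and random subsequence technique of [24, 9].

**Lemma 12** *Let $K_t$ be linear. Then $u\in\bar{\mathcal A}_t$ if and only if there is an $\mathcal F_t$-measurable $w$ with*
$$(u_t,w)\in\operatorname{cl}H_t,\qquad u_{>t}-[w]_{t+1}\in\bar{\mathcal A}_{t+1}.\tag{7}$$

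**Proof.** Assume (7). Select $(a^n,x^n)\in G_t$ and $r^n\in R_t$ with $(a^n,x^n-r^n)\to(u_t,w)$. By (6), the claim that equals $a^n$ at time $t$ and $u_{>t}+[x^n-r^n-w]_{t+1}$ afterwards lies in $\bar{\mathcal A}_t$. These claims converge to $u$.

Every element of $\mathcal A_t$ satisfies (7), so it remains to show that (7) defines a closed set of claims. Let $(u^n,w^n)$ satisfy (7), with $u^n\to u$ almost surely. Both conditions are invariant under adding selections of $N_t$ to $w^n$, so we may assume $w^n\perp N_t$. Along an $\mathcal F_t$-measurable random subsequence [11], $w^n/(1+|w^n|)$ converges to some $z$. By pasting, (7) still holds along this subsequence.

Let $F=\{|z|=1\}$ and $m\in\mathbb N$. Multiply (7) by $1_F\min\{1,m/(1+|w^n|)\}$ and let $n\to\infty$. This gives
$$(0,0,m1_Fz)\in\operatorname{cl}H_t,\qquad-m[1_Fz]_{t+1}\in\bar{\mathcal A}_{t+1}.$$
Hence $1_Fz\in K_t=N_t$. Since $z\perp N_t$, the event $F$ is null. So $w^n$ converges, and its limit satisfies (7) with $u$. □

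Following Delbaen [4], we call the filtration *conditionally atomless* if, for each $t<T$, every $F\in\mathcal F_{t+1}$ has a subset $F'\in\mathcal F_{t+1}$ with
$$0<P(F'|\mathcal F_t)<P(F|\mathcal F_t)\quad\text{on }\{P(F|\mathcal F_t)>0\}.$$
This holds when each $\mathcal F_{t+1}$ carries a continuously distributed variable independent of $\mathcal F_t$.

**Lemma 13** *Let the filtration be conditionally atomless. Any events $F_1,F_2,\ldots\in\mathcal F_{t+1}$ have disjoint subsets $F_k'\in\mathcal F_{t+1}$ with $\{P(F_k'|\mathcal F_t)>0\}=\{P(F_k|\mathcal F_t)>0\}$. In particular, only null events are $\mathcal F_t$-finite.*

**Proof.** By repeated splitting and pasting, choose recursively $F_k''\subseteq F_k$ such that $\rho_k=P(F_k''|\mathcal F_t)$ is positive on $\{P(F_k|\mathcal F_t)>0\}$ and $\rho_k\le3^{j-k}\rho_j$ on $\{\rho_j>0\}$ for $j<k$. Then $F_j'=F_j''\setminus\bigcup_{k>j}F_k''$ has conditional probability at least $\rho_j/2$.

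For the last claim, take all $F_k$ equal and consider $\sum_kk1_{F_k'}$. □

**Theorem 14** *Consider the condition*
$$H_t\text{ is closed and }K_t\text{ is linear, almost surely, for all }t<T.\tag{8}$$

*(a) Condition (8) implies that $\mathcal A$ and $\mathcal C$ are closed.*

*(b) If $\mathcal L$ is linear, then (8) holds.*

*(c) If the filtration is conditionally atomless, then $\mathcal A$ is closed if and only if (8) holds. In that case every $\mathcal A_t$ is closed.*

**Proof.** (a) The set $\mathcal A_T$ is closed. Suppose $\mathcal A_{t+1}$ is closed, and let $u\in\bar{\mathcal A}_t$. Take $w$ as in (7). Since $H_t$ is closed, we can select $x$ with $(u_t,x)\in G_t$ and $x-w\in R_t$. By (6), $u_{>t}-[x]_{t+1}\in\mathcal A_{t+1}$, so $u\in\mathcal A_t$. By induction, all $\mathcal A_t$ are closed.

(b) Let $r$ be a selection of $R_t$. By (6) and Theorem 1, $-n[r]_{t+1}\in\mathcal A_{t+1}$ for all $n$. Apply Theorem 1 on $[t+1,T]$ to the closed convex cone
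$$\{(x,(u,\tau))\mid\tau\ge0,\ g_s(u,x)\in\tau G_s\ \forall s>t\},\qquad 0G_s:=G_s^\infty.$$
Since $(-[r]_{t+1},1/n)\to(-[r]_{t+1},0)$, the claim $-[r]_{t+1}$ can be hedged on $[t+1,T]$ in the model $G^\infty$.

If also $(0,0,r)\in G_t^\infty$, then $r=x_t$ for some $x\in\mathcal L$ that vanishes before $t$. As $-x\in\mathcal L$, we get $(0,0,-r)\in G_t^\infty$ and $-r\in R_t$. So the cone $\{r\in R_t\mid(0,0,r)\in G_t^\infty\}$ is linear. By [19, Corollary 9.1.1], $H_t$ is closed and
$$H_t^\infty=G_t^\infty-(\{0\}\times\{0\}\times R_t).$$
Any $z\in K_t$ is therefore of the form $r'-r$, with $r\in R_t$ and $(0,0,r')\in G_t^\infty$. Then $r'=z+r\in R_t$, so $-r'\in R_t$ and $-z\in R_t$. Hence $K_t=N_t$.

(c) Let $\mathcal A$ be closed. By Theorem 9(b) and Lemma 13, all $B_t$ are null.

*The cones $K_t$ are linear.* Let $z$ be a selection of $K_t$, and let $q$ be a price system on $[0,T]$. Then $v_{t+1}\cdot z\ge0$. Also, $\hat q_t$ is bounded above on $H_t$, so $E_t[v_{t+1}]\cdot z\le0$. Thus $v_{t+1}\cdot z=0$. It follows that $z\perp V_{t+1}^0=V_{t+1}^{t+1}$, so $z\in N_t$.

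We now assume that $\mathcal A_t$ is closed and show that $H_t$ and $\mathcal A_{t+1}$ are closed. Induction from $t=0$ then finishes the proof.

*A test portfolio.* Let $Z$ be the $\mathcal F_{t+1}$-measurable closed convex set whose selections are the $z$ with $-[z]_{t+1}\in\bar{\mathcal A}_{t+1}$. Let $(z_k)$ be a pointwise dense sequence of its selections, and let $(O_j)$ enumerate the rational open balls in $\mathbb R^J$.

Fix a nonnull $F\in\mathcal F_{t+1}$. Apply Lemma 13 to $F$ and the events $F_{kj}=\{(Z-z_k)\cap O_j=\emptyset\}$, obtaining disjoint subsets $F'$ and $F_{kj}'$. Put $h=z_k$ on $F'_{kj}$ and $h=0$ elsewhere. For $\mathcal F_t$-measurable $r$, we claim that
$$h+r\in Z\text{ outside }F'\quad\Longrightarrow\quad r\in R_t.\tag{9}$$
Indeed, the left side makes $F_{kj}'\cap\{r\in O_j\}$ null. Since $\{r\in O_j\}\in\mathcal F_t$, the event $F_{kj}\cap\{r\in O_j\}$ is null too. So $z_k+r\in Z$ for all $k$. Hence $Z+r\subseteq Z$, and (6) gives $r\in R_t$.

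*The set $H_t$ is closed.* Let $b\in\bar{\mathcal A}_{t+1}$, and put $f=1_{F'}b-[h]_{t+1}\in\bar{\mathcal A}_{t+1}$. Let $(a,w)$ be any $\mathcal F_t$-measurable selection of $\operatorname{cl}H_t$. By Lemma 12, the claim that equals $a$ at time $t$ and $f+[w]_{t+1}$ afterwards lies in $\bar{\mathcal A}_t=\mathcal A_t$. So there is an $\mathcal F_t$-measurable $r$ with
$$(a,w+r)\in G_t,\qquad f-[r]_{t+1}\in\mathcal A_{t+1}.\tag{10}$$
By (9), $r\in R_t$, and so $(a,w)\in H_t$. Since the selection was arbitrary, $H_t$ is almost surely closed.

*The set $\mathcal A_{t+1}$ is closed.* The set $Y=\{w\in R_t\mid(0,0,w)\in H_t\}$ has recession cone $K_t=N_t$, so it is the sum of a compact set and $N_t$. Select a vector $\ell$ in $-\operatorname{ri}R_t^\circ$. As a linear functional, it vanishes on $N_t$ and is positive on $R_t\setminus N_t$.

In (10), take $a=0$ and let $w$ be a measurable maximizer of $\ell$ over $Y$. Then $w+r\in Y$, which forces $r\in N_t$. We have shown that every $b\in\bar{\mathcal A}_{t+1}$ admits an $\mathcal F_t$-measurable $r\in N_t$ with
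$$1_{F'}(b-[r]_{t+1})\in\mathcal A_{t+1}.\tag{11}$$

Let $e_j$ be the projection of the $j$th unit vector on $N_t$. By Lemma 13, there is an $\mathcal F_{t+1}$-measurable $\xi\ge0$ that has no real $\mathcal F_t$-measurable bound on $F'$. By (2), we may apply (11) to $b\mp[\xi e_j]_{t+1}$. Call the resulting vectors $r_j^\pm$. The event
$$F''=F'\cap\{\xi>|J|^{1/2}\max_{j,\pm}|r_j^\pm|\}$$
is nonnull.

On $F''$, the origin lies in the convex hull of the points $\pm\xi e_j+r_j^\pm\in N_t$. Indeed, a unit vector $\nu\in N_t$ has $\max_j|\nu\cdot e_j|\ge|J|^{-1/2}$, so it cannot separate them from the origin. A measurable convex combination of the relations (11) now gives $1_{F''}b\in\mathcal A_{t+1}$. Since $F$ was arbitrary, exhaustion and pasting give $b\in\mathcal A_{t+1}$. □

Condition (8) is strictly weaker than linearity of $\mathcal L$. In Example 10, take $\varphi(x)=(\min\{x,0\})^2$. This model is nonlinear and arbitrage-free, and $\mathcal L$ is not linear. Yet $R_0=\{r\mid r^0+r^1\ge0\}$, the set $H_0$ is the closed half-space $\{c+\theta^0+\theta^1+w^0+w^1\le0\}$, and $K_0$ is a line. At later dates, (8) follows from Theorem 14(b) applied on $[1,T]$.

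**Example 15 (Currency markets)** In the unconstrained model of [8, 24], $S_t$ is the indicator function of the polyhedral cone of exchanges available for free. Let $A_s^t$ be the cone of portfolios attainable from zero by trading on $[s,t]$. Then $A_0^T$ is closed exactly when $\mathcal A$ is [15, Lemma 10]. By Theorem 9(d), this happens exactly when (FR) holds.

Kühn and Molitor [12, Theorem 2.5] prove closedness under prospective strict no-arbitrage:
$$A_0^t\cap(-A_t^T)\subseteq A_t^T\quad\forall t.$$
For conditionally atomless filtrations, their condition is also necessary. It is trivial for $t=0$. For $t\ge1$, an element of the left side is $x_{t-1}+\zeta$ for some $x\in\mathcal L$ and $\zeta\in A_t^t$. If $\mathcal A$ is closed, Lemma 6 gives $x_{t-1}\perp V_t^0=V_t^t$. By (2) and Theorem 14(c), $x_{t-1}\in A_t^T$, and hence $x_{t-1}+\zeta\in A_t^T$.

## 5 Fundamental theorem of asset pricing

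Theorem 14 of [14] characterizes robust no-arbitrage by deflators when there are no constraints and $S^\infty$ is finite-valued. Both restrictions can be removed if the result is stated in terms of $\mathcal L$. For currency markets, the corresponding equivalences are due to Schachermayer [24] and Rokhlin [23]; see also [15]. Related results with constraints are given by Rokhlin [22] and, in a pointwise setting, by Burzoni and Šikić [2].

We call a strictly positive adapted process $y$ a *strictly consistent deflator* for $(S,D)$ if there is an adapted $s$ such that $ys$ is integrable and
$$s_t\in\operatorname{ri}\operatorname{dom}S_t^*\ \ (t\le T),\qquad E_t[y_{t+1}s_{t+1}-y_ts_t]\in\operatorname{ri}(D_t^\infty)^\circ\ \ (t<T).$$
Here $S_t^*$ is the convex conjugate of $S_t$. Without constraints, this is [14, Definition 13].

**Theorem 16** *For every market model $(S,D)$, the cone $\mathcal L$ is linear if and only if there is a strictly consistent deflator. In that case, $y$ and $ys$ can be chosen bounded.*

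**Proof.** By (1) and [19, Corollaries 6.8.1 and 14.2.1], the conditions on $y$ and $s$ say exactly that $q=(y,ys)$ satisfies $\hat q_t\in\operatorname{ri}(G_t^\infty)^\circ$ for all $t$. Equivalently, $\hat q_t\in(G_t^\infty)^\circ$ and the cone
$$\{g\in G_t^\infty\mid\hat q_t\cdot g=0\}\tag{12}$$
is linear. If such a $q$ exists, Lemma 6 shows that $x\in\mathcal L$ implies $-x\in\mathcal L$.

Conversely, let $\mathcal L$ be linear, so that $\mathcal A(G^\infty)$ is closed. Choose price systems $q^k$ of the model $G^\infty$ such that, for each $t$, the vectors $\hat q_t^k$ generate the essential span over all its price systems. Let $q=\sum_k\varepsilon_kq^k$, with $\varepsilon_k>0$ small enough for uniform convergence. Then $q$ is a price system of $G^\infty$.

Let $g=(a,w)$ be a bounded $\mathcal F_t$-measurable selection of (12). Every $\hat q_t^k$ annihilates $g$, and hence so does every price system of $G^\infty$. Let $u$ be the claim that equals $-a$ at time $t$ and $-[w]_{t+1}$ afterwards; for $t=T$ we have $w=0$. Then $u$ pairs to zero with all these price systems. By Lemma 2, some $x$ hedges $u$ in $G^\infty$.

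Obtain $x'$ from $x$ by adding $w$ to $x_t$. Then
$$g_t(0,x')=g_t(u,x)+g,\qquad g_s(0,x')=g_s(u,x)\quad(s\ne t).$$
So $x'\in\mathcal L$, and $-g=g_t(u,x)+g_t(0,-x')\in G_t^\infty$. Thus (12) is linear. □

Recall from [14] that $(S,D)$ satisfies *robust no-arbitrage* if $(\tilde S,D^\infty)$ is arbitrage-free for some sublinear $\tilde S\le S^\infty$, with strict inequality outside the lineality space of $S_t$. Without constraints, this implies that $\mathcal L$ is linear [14, Example 10]. Conversely, a strictly consistent deflator implies robust no-arbitrage with $\tilde S_t(x)=s_t\cdot x$, by the last part of the proof of [14, Theorem 14]. Neither argument uses finiteness of $S^\infty$. Theorem 16 therefore removes that assumption from [14, Theorem 14].

With constraints, robust no-arbitrage cannot replace the linearity of $\mathcal L$, even in a polyhedral model.

**Example 17 (Collateral constraint)** Let $T=2$ and let $\mathcal F_0$ be trivial. An unbounded integer-valued variable $n\ge2$ is revealed at time 1, and an independent fair sign $\eta$ at time 2. Let $D_0=\mathbb R^4$, $D_1=\{x\mid x^2\le x^1\}$, and
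$$S_0(x)=x^0,\qquad S_1(x)=x^0+|x^1|+4n|x^3|,\qquad S_2(x)=x^0+\eta x^2+(1-n\eta)x^3.$$

Define $\tilde S$ by halving the two absolute-value terms. For portfolios $a=x_0$ and $b=x_1$, the smaller of the two total gains under $\tilde S$, over $\eta=\pm1$, is at most
$$a^3-|b^2-na^3|-\tfrac12|b^1-a^1|-(n-1)|b^3-a^3|.$$
Suppose this is nonnegative. Then $a^3\ge0$, and $b^2\le b^1$ gives $2a^3\ge na^3-a^1$. Since $n$ is unbounded, $a^3=0$. It follows that $b^2=b^3=0$ and $b^1=a^1$, so the gain is zero. Thus robust no-arbitrage holds.

However, there is no deflator, even if both relative interiors are dropped from the definition. A deflator $y$ would be a martingale and would define a measure $Q$ equivalent to $P$. The drift condition at time 0 gives $E^Qs_1^1=E^Qs_1^3=0$. At time 1 it gives
$$s_1^1=E_1^Q\eta\ge0,\qquad s_1^3=1-nE_1^Q\eta.$$
Hence $s_1^1=0$ and $s_1^3=1$, a contradiction.
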